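# Orthonormal spline bases with bounded total support in several variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splinets orthonormalize the $B$-splines at the price of a logarithmic factor in the total support. In one variable and positive degree, no placement of simple knots makes all elements of an orthonormal basis local. We show that this obstruction disappears in higher dimensions. For every dimension $d\ge2$ and degree $k\ge1$, there is one subdivision of the simplex with the following property: after it is applied to the cells of any simplicial mesh, the full space of continuous splines of degree $k$ has an orthonormal basis in which each element is supported on the star of a face of the original mesh. In the plane, the same conclusion holds for $C^r$ splines of degree $k\ge4r+1$, with subdivisions that vary between triangles and whose size depends on the smallest angle. We also determine how much refinement is needed. For continuous splines on almost every small perturbation of the $n\times n$ triangular grid, the least relative support attainable with $m$ new vertices has order $\min\{n,1+n^2/m\}$. The subdivisions are explicit only for $d=2$, $k=1$.

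**keywords:** orthogonalization, splinets, multivariate splines, finite elements, mass matrix.

**AMS:** 65D07, 65F25, 65N30

## 1 Introduction

Liu, Nassar and Podgórski [13] measure the locality of a spline basis by the total size of the supports of its elements. For $n$ knots, this size is bounded for the $B$-splines, of order $n$ after Gram–Schmidt orthogonalization on equally spaced knots, and of order $\log n$ for their dyadic basis, the *splinet*. They recover a bounded total support by allowing a small error in the orthogonality.

In one variable, exact orthogonality always forces some nonlocality. Let $\mathbf H$ be the Gram matrix of the $B$-splines of positive degree on simple knots. If $\mathbf P^\top\mathbf H\mathbf P=\mathbf I$, then $\mathbf P\mathbf P^\top=\mathbf H^{-1}$. The corner entry of $\mathbf H^{-1}$ is a nonzero multiple of $\det[\langle B_i,B_{j+1}\rangle]$. This determinant is the integral of a product of two nonnegative collocation determinants, and it is positive by the Schoenberg–Whitney theorem. So some element of every orthonormal basis involves both the first and the last $B$-spline, wherever the knots are placed.

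On a planar mesh with $N$ triangles the situation first looks worse. The dyadic method gives total support of order $\sqrt N$, and we prove that no orthonormal basis does better on a generically perturbed grid. Our main result is that a bounded refinement of the mesh removes this cost entirely. The ordinary spline space on the refined mesh, with the exact $L^2$ inner product, has a local orthonormal basis. This holds for continuous splines of every degree in every dimension $d\ge2$ (Theorem 1), and for planar $C^r$ splines of degree at least $4r+1$ (Theorem 2). In finite element terms, the consistent mass matrix has an exactly sparse inverse. Theorem 3 gives the sharp trade-off between the number of new vertices and the total support for continuous splines on perturbed grids.

The closest earlier work is by Donovan, Geronimo and Hardin [5, 6]; see also [1]. They obtain local orthogonal bases, including continuous piecewise affine ones on planar triangulations, by adjoining specially chosen functions supported in single cells. The idea of cancelling interactions by functions inside a cell is theirs. Their spaces are designed subspaces of spline spaces, and such subspaces exist in one variable too. Here only the mesh is chosen, and every spline on it must be represented. Mass lumping [4] obtains a diagonal matrix by changing the inner product. The dyadic method is a form of nested dissection [9, 11], whose classical lower bounds [9, 10] concern elimination orderings rather than arbitrary bases.

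Our proofs use collapsed coordinates as in [7]. The thin connections used to prescribe interactions are similar in spirit to those in [3]. The lower bound combines a counting idea from distance labeling [8] with Calderón's exponential solutions [2].

Section 2 fixes notation, and Section 3 treats the dyadic method and an explicit example. Section 4 presents the main construction, and Section 5 its efficiency. The proofs are collected in Section 6.

## 2 Basics on splines over simplicial meshes

### 2.1 Spaces and supports

Let $\Delta$ be a conforming simplicial mesh of a bounded Lipschitz polyhedral domain $\Omega\subset\mathbb R^d$. The space $S_k^r(\Delta)$ consists of all $C^r$ functions that are polynomials of degree at most $k$ on each cell. Throughout, we assume either

$$d\ge2,\quad r=0,\quad k\ge1,\qquad\text{or}\qquad d=2,\quad k\ge4r+1.$$

Cells and vertices count as faces. The *star* of a face is the union of the cells containing it. We order the vertices of $\Delta$ and identify each cell with a reference simplex of volume one by the order-preserving affine map.

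The *relative support* of a basis $(f_i)$ is

$$\tau=|\Omega|^{-1}\sum_i|\operatorname{supp}f_i|.$$

It is at most the *overlap*, the essential supremum of the number of supports containing a point. A planar mesh is *quasi-uniform* if, after scaling, its edge lengths are bounded above and below and its angles are bounded below. Constants for such meshes depend on these bounds.

### 2.2 Splits and their energies

In the plane, the *jet* of a polynomial at a point is its Taylor polynomial of degree $r$. Its *trace* on an edge $e$ is its class modulo $\lambda_e^{r+1}$, where $\lambda_e=0$ is the line of $e$. A piecewise polynomial is $C^r$ exactly when its traces agree on the interior edges. Since $k\ge2r+1$, jets at two points can be prescribed independently.

A *datum* on a triangle $T$ consists of three traces whose jets match at the corners. For $r=0$ and any $d$, a datum is a continuous function on $\partial T$ that is a polynomial of degree at most $k$ on each facet. We write $|g|$ for a fixed norm of the datum $g$, pulled back to the reference simplex.

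A *split* of $T$ is a mesh of $T$ with no new vertices on $\partial T$. Different cells can therefore be split independently. A split is *admissible* if its splines attain every datum, which is automatic for $r=0$. Its *energy* is

$$Q(g)=\min\Big\{\int_Tu^2:\ u\text{ is a spline on the split with datum }g\Big\}.$$

We use the same letter for a quadratic form and its bilinear form. If $u_g$ is the minimizer, then $Q(g,h)=\langle u_g,v\rangle$ for every spline $v$ with datum $h$.

**Lemma 1.** *For every $\delta>0$, the reference simplex has an admissible split with $Q(g)\le\delta|g|^2$.*

## 3 Simple orthogonalizations

### 3.1 The dyadic method

Let $\Delta$ be planar and quasi-uniform. For an open square $R$ of side $L\ge1$, let $S(R)$ consist of the splines that vanish on all triangles not contained in $R$. Divide $R$ into four squares $R_i$. Only $O(L)$ triangles in $R$ meet the dividing lines, so the orthogonal sum of the $S(R_i)$ has codimension $O(L)$ in $S(R)$.

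Choose an orthonormal basis of its complement and repeat in each $R_i$, until the squares contain no triangle. This gives an orthonormal basis of $S(R)$ with overlap $O(L+L/2+\cdots)=O(L)$.

### 3.2 A split into seven triangles

Let $d=2$, $r=0$, $k=1$. For $0<t<1/3$, insert the three points whose barycentric coordinates are the permutations of $(t,\frac{1-t}2,\frac{1-t}2)$. Join them to each other, and join each to the two corners at which its coordinate is $\frac{1-t}2$.

In a triangle of area one, this gives three triangles of area $t$ along the sides, three of area $v=(1-3t)(1+t)/4$ at the corners, and a central one of area $w=(1-3t)^2/4$. Let $\mathbf J$ be the $3\times3$ matrix of ones, and multiply the Gram matrix of the hat functions by $12$. Its entries between distinct corners are $t$. Its corner–interior block is $(t+v)(\mathbf J-\mathbf I)$, and its interior block is $(1-t)\mathbf I+(v+w)\mathbf J$.

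Eliminating the interior values shows that every off-diagonal entry of $12Q$ equals

$$t-\frac{(1-t)(1+3t)^3}{16(5-9t)}.$$

This vanishes at the root $t=0.01435\ldots$ of $27t^4-162t^2+72t-1$.

Apply this split to every triangle of any planar mesh, and orthogonalize the hat functions at the old vertices against those at the new vertices. The resulting functions are mutually orthogonal, and each is supported in the star of its vertex. Three orthogonal functions inside each old triangle complete the basis.

## 4 Orthogonalization by refinement

### 4.1 The main results

Call a refinement $\Delta^*$ of $\Delta$ *orthogonalizing* if there is an orthogonal decomposition

$$S_k^r(\Delta^*)=\bigoplus_{\gamma\text{ a face of }\Delta}V_\gamma,\tag{1}$$

in which the elements of $V_\gamma$ vanish outside the star of $\gamma$. If each cell is split into at most $M$ pieces, then orthonormal bases of the $V_\gamma$ form a basis with overlap at most $M\binom{k+d}d$ in the constructions below. Indeed, the basis elements that do not vanish on a given cell will be linearly independent on it.

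**Theorem 1.** *For every $d\ge2$ and $k\ge1$, there is a split of the reference simplex whose application to all cells of any mesh gives an orthogonalizing refinement for continuous splines of degree $k$.*

**Theorem 2.** *Let $d=2$, $r\ge0$ and $k\ge4r+1$. Every mesh has an orthogonalizing refinement for $S_k^r$, obtained by splitting each triangle into at most $M$ pieces. Here $M$ depends only on $k$, $r$ and a lower bound for the angles of the mesh.*

In Section 3.2, one interaction had to be cancelled. In general a whole matrix of interactions must vanish. Lemma 1 lets us make any chosen part of a split nearly weightless. From the remaining simplices we build connections that adjust each matrix entry in both directions. Brouwer's fixed point theorem then makes the cancellation exact.

### 4.2 Networks and their tuning

A *network* $C$ is a subfamily of the simplices of a split. These simplices are *active*, and the others are *inactive*. In the plane, any family of triangles in $T$ that meet only in common vertices or edges, and have no new vertex on $\partial T$, can be completed to a split.

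A spline on a planar network has matching traces on shared edges and matching jets at shared vertices. It has datum $g$ if it agrees with $g$ on those sides and corners of $T$ that belong to the network. For $r=0$ and any $d$, we require continuity on the union of $\partial T$ and the active simplices. The energy $Q_C(g)$ is the least value of $\int_Cu^2$ among these splines.

A finite set *positively spans* a space if every vector is a nonnegative combination of its elements. This property survives small perturbations and positive rescalings.

**Lemma 2.** *Let $X$ be a linear map from quadratic forms on data to a Euclidean space $\mathcal X$. Let $C(t,\theta)$ be a continuous family of networks of one combinatorial type in the reference simplex, defined for $\theta$ with positive coordinates and for small $t>0$, locally uniformly in $\theta$. Suppose that they attain every datum and that their spaces of splines with zero datum have constant dimension. Suppose also that their energies extend analytically to $t=0$, with*

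$$Q_{C(t,\theta)}=Q_0+t\sum_w\theta_wq_w+O(t^2),$$

*where $XQ_0=0$ and the $Xq_w$ positively span $\mathcal X$.*

*Then there are $\eta>0$ and members $C(\xi)$ of the family, indexed by $\xi\in\mathcal X$ with $|\xi|\le\eta$, with the following property. For every $\delta>0$, there are admissible splits of one combinatorial type whose energies depend continuously on $\xi$ and satisfy*

$$Q_\xi=Q_{C(\xi)}+R_\xi,\qquad XQ_{C(\xi)}=\xi,\qquad 0\le R_\xi(g)\le\delta|g|^2.\tag{2}$$

*If $\delta$ is small, then $XQ_\xi=0$ for some $\xi$.*

The splits in Lemma 2 arise by substituting a split from Lemma 1 into each inactive simplex. In any of these simplices we may use instead a fixed finer split, since refinement only lowers the energy.

### 4.3 Fans, wires and screens

This subsection concerns the plane. A *fan* on $[a,b]$ with *apex* $a$ is a triangle $abb'$ divided by segments from $a$ to points of $[b,b']$. Its vertices on $(b,b']$ are its *outer vertices*.

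Let $U$ be the space of traces on $[a,b]$ with zero jet at $a$. For $g\in U$, let $u_g$ be the spline of least norm on the fan with trace $g$. We say that an outer vertex $x$ *reads* the functional $\ell_x(g)=u_g(x)$.

**Lemma 3.** *There are fans whose outer vertices contain any prescribed number of consecutive disjoint groups, each of which reads a spanning set of $U^*$.*

This property is affine invariant. The next lemma couples two readings with either sign.

**Lemma 4.** *Let $x=(0,0)$ and $y=(1,0)$. For each sign and each small $\varepsilon>0$, there is a conforming family of triangles that has $x$ and $y$ among its vertices and otherwise lies in $(0,1)\times(0,\infty)$, with the following properties. Its splines attain all pairs of jets $\alpha,\beta$ at $x,y$. The mixed part of their least energy $q(\alpha,\beta)$ is a positive multiple of*

$$\pm\alpha(x)\beta(y)+O(\varepsilon)|\alpha||\beta|.\tag{3}$$

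We call this family a *wire*. Flatten it by $A_s(x_1,x_2)=(x_1,sx_2)$. For small $s$, it lies in an arbitrarily thin triangle with base $[x,y]$. Its energy becomes $s\,q(\alpha\circ A_s,\beta\circ A_s)$. This is a polynomial in $s$ whose linear coefficient again has a mixed part of the form (3).

To *connect* two vertices means to place wires of opposite signs on the two sides of the segment between them. Each wire $w$ is flattened by its own factor $t\theta_w$.

**Proposition 1.** *A triangle $abc$ has an admissible split with the following property. For every trace $g$ on $[a,b]$ with zero jets at both ends, there is a spline $Eg$ that has trace $g$ on $[a,b]$, has zero traces on the other sides, and is orthogonal to all splines with zero trace on $[a,b]$.*

We call this split a *screen* for $[a,b]$. In the proof of Theorem 2, screens remove the interactions involving edges, and a second use of Lemma 2 removes those between vertices. For $d\ge3$, the same is done for one dimension of faces at a time.

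## 5 Efficiency

### 5.1 Locality and stability

For general planar meshes, the orthogonal projections onto continuous linear splines are not uniformly bounded in $L^\infty$ [14]. The refinement in Theorem 1 removes this defect too.

**Corollary 1.** *On the refined meshes of Theorem 1, the orthogonal projection $P$ onto $S_k^0(\Delta^*)$ is exactly local: on a cell of $\Delta$, the function $Pf$ depends only on $f$ on the cells that meet it. Every orthonormal basis adapted to (1) satisfies*

$$\operatorname*{ess\,sup}_x\sum_i|f_i(x)|\,\|f_i\|_1\le C(d,k).$$

*Hence $\|P\|_{L^p\to L^p}\le C(d,k)$ for $1\le p\le\infty$, with no assumption on the shapes or sizes of the cells.*

### 5.2 The number of new vertices

A *perturbed grid* has vertices within distance $1/10$ of the points $(i,j)$, $0\le i,j\le n$. Each of its quadrilaterals is divided by the diagonal from $(i,j)$ to $(i+1,j+1)$. It is *generic* if its coordinates are algebraically independent over $\mathbb Q$, which holds for almost every perturbation.

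**Theorem 3.**

*(a) Let $\Delta$ be a quasi-uniform planar mesh with $N$ triangles, and let $k\ge4r+1$. For every $L\ge1$, some refinement $\Delta'$ with at most $CN/L$ new vertices has an orthonormal basis of $S_k^r(\Delta')$ with overlap at most $CL$.*

*(b) Let $\Delta$ be a generic perturbed grid. Let $\tau_m$ be the infimum of the relative supports of orthonormal bases of $S_k^0(\Delta')$, over all refinements $\Delta'$ with at most $m$ new vertices. Then*

$$c_k\min\{n,1+n^2/m\}\le\tau_m\le C_k\min\{n,1+n^2/m\},$$

*where $c_k>0$ and $n^2/0=\infty$.*

The lower bound makes no assumption on the shapes of the supports or on how the basis is computed. The table summarizes part (b).

| New vertices | $O(n)$ | $\varepsilon n^2$, with $1/n\le\varepsilon\le1$ | order $n^2$ |
|---|---|---|---|
| Order of the least relative support | $n$ | $1/\varepsilon$ | $1$ |

*Remark.* The constants in Theorems 1 and 2 come from limiting arguments, and the splits contain very thin simplices. We make no claim about their practical size. Smooth splines with $d\ge3$ or $k<4r+1$ are not covered.

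## 6 Proofs and auxiliary results

We repeatedly use one computation. Let $0\le i<a$, and let $\varphi=s^i+\sum_{l=a}^bc_ls^l$ have least norm in $L^2([0,1],s^wds)$. Then

$$\varphi(1)=\prod_{l=a}^b\Big(-\frac{l-i}{l+i+w+1}\Big)\ne0.\tag{4}$$

Indeed, the rational function $\int_0^1\varphi(s)s^{z+w}ds$ vanishes at $z=a,\dots,b$. It therefore equals

$$\frac{\varphi(1)}{z+i+w+1}\prod_{l=a}^b\frac{z-l}{z+l+w+1},$$

and its residue at $-i-w-1$ is $1$.

### 6.1 Splits and tuning

**Proof of Lemma 1.** Suppose first that $r=0$. Take a slightly smaller concentric copy of the simplex, and triangulate the collar without further vertices. Extend a datum by assigning zero to all Lagrange nodes off the boundary. The extension is bounded by $C(d,k)|g|$ and supported in the collar, whose volume is arbitrarily small.

Now let $d=2$ and $k\ge4r+1$. We use two standard facts [12, 15].

- Taylor polynomials of degree $2r$ at the corners of a triangle, together with traces on its sides compatible with them, are attained by a polynomial of degree $k$.
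- There is a nodal $C^r$ interpolant of degree $k$ that is determined on each triangle by data on that triangle. It reproduces polynomials of degree $k$ and converges uniformly for smooth functions under uniform refinement.

We first show that a split with at least $r+2$ interior edges at each corner is admissible. Let polynomials $p,p'$ represent the two traces at a corner. Their jets agree. The $(r+1)$st powers of $r+2$ pairwise independent linear forms span the homogeneous polynomials of degree $r+1$. Hence $p'-p=\sum_e\lambda_e^{r+1}p_e$, with the sum over the interior edges at that corner.

Add these terms to $p$ in angular order. This assigns a Taylor polynomial of degree $2r$ to each triangle at the corner. Assign zero at all interior vertices. Each interior edge then has a trace compatible with the assignments on both of its sides, and the first fact gives the required spline.

It remains to replace a polynomial $p$ on one piece $\sigma$ by a spline of small norm with the same traces. Take a slightly smaller triangle $\sigma'$. Choose a smooth function $0\le\chi\le1$ that equals one near the closure of $\sigma\setminus\sigma'$ and has support of small area. Mesh $\sigma'$ uniformly and finely, and triangulate the collar without further vertices. Use $p$ on the collar and the interpolant of $\chi p$ on $\sigma'$. These join smoothly, and the norm is as small as desired, uniformly for bounded $p$. ∎

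**Proof of Lemma 2.** By positive spanning, $\sum\theta_w^*Xq_w=0$ for some $\theta^*$ with positive coordinates. The map $t^{-1}XQ_{C(t,\theta)}$ is analytic, vanishes at $(0,\theta^*)$, and is a submersion in $\theta$ there. For a fixed small $t>0$, it therefore has a zero at which it is still a submersion. A local right inverse gives $C(\xi)$.

Complete $C(0)$ to a split. If $\eta$ is small, moving its vertices gives splits containing each $C(\xi)$. Substitute splits from Lemma 1 into the inactive simplices.

Every spline on the resulting split restricts to a spline on the network, so $R_\xi\ge0$. Conversely, take the minimizer on the network. Assign bounded jets to the remaining vertices and compatible bounded traces to the remaining edges. For $r=0$, simply assign zero to the remaining nodes. The bounds are uniform in $\xi$ and independent of the substituted splits. Extending into the inactive simplices proves admissibility and the upper bound in (2).

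To compute $Q_\xi$, we minimize over the spline on the network and these remaining data. The objective is positive definite and continuous in $\xi$, because each inactive simplex contributes the affine transport of a fixed form. The constraints have constant rank. Thus $Q_\xi$ is continuous.

For small $\delta$, the map $\xi\mapsto-XR_\xi$ sends the ball $|\xi|\le\eta$ into itself. At a fixed point, $XQ_\xi=0$. ∎

### 6.2 Fans, wires and screens

**Proof of Lemma 3.** Write the points of a fan as $(\rho,\rho s)$, with $0\le\rho\le1$ and with rays at $0=s_0<\dots<s_n$. Let $S_j$ be the univariate $C^r$ splines of degree $j$ with these knots. The splines on the fan with zero jet at the apex form the space $\sum_{j=r+1}^k\rho^jS_j$.

Let $\psi_j$ be a unit vector of $\operatorname{span}(\rho^j,\dots,\rho^k)$ orthogonal to the higher powers in $L^2(\rho\,d\rho)$. Since $S_j\subset S_{j+1}$, these splines are exactly

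$$u=\sum_{j=r+1}^k\psi_j(\rho)\sigma_j(s),\qquad \sigma_j\in S_j,\qquad \|u\|^2=\sum_j\|\sigma_j\|^2.\tag{5}$$

Prescribing $g\in U$ amounts to prescribing the jets of all $\sigma_j$ at $0$. The outer vertex at $s_l$ reads $\sum_j\psi_j(1)\sigma_j(s_l)$, and $\psi_j(1)\ne0$ by (4).

*The terminal jets determine $g$.* Suppose that a minimizer $\sigma_j$ has zero jet at $s_n$. On the last interval it equals $(s_n-s)^{r+1}p(s)$ for a polynomial $p$. It is orthogonal to $(s-s_{n-1})_+^{r+1}p(s)$, so $p=0$. Repeating this on the preceding intervals gives $\sigma_j=0$.

*A pattern that detects jets of one order.* Take $k-r$ intervals of lengths $1,\varepsilon,\varepsilon^2,\dots$. Prescribe initial jets $v_js^i$, with a common $i\le r$. As $\varepsilon\to0$, the minimizer on each rescaled interval tends to the least-norm polynomial with its incoming jet, because the later intervals add relative energy $O(\varepsilon)$. After the first interval, the rescaled incoming jets tend to constants. By (4), the readings tend to

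$$\sum_jv_j\psi_j(1)c_{ji}\kappa_j^{\,l},\quad 0\le l<k-r,\qquad \kappa_j=(-1)^{j-r}\frac{r+1}{j+1},\tag{6}$$

with $c_{ji}\ne0$. The $\kappa_j$ are distinct. We can therefore fix $\varepsilon$ so that, for every $i$, these readings determine $(v_j)$.

*Increasing the rank.* Suppose that a group of outer vertices, possibly empty, annihilates some $g\ne0$. Let $i$ be the least order of a nonzero derivative among the terminal jets of its minimizer. Append the pattern, scaled by $h$, and add its vertices to the group.

If $v$ denotes the terminal jets, the appended part has energy $h\,q(D_hv)$. Here $q$ is fixed and $D_h$ multiplies derivatives of order $l$ by $h^l$. For our $g$ we have $D_hv=O(h^i)$, so the minimizer on the old intervals changes by $O(h^{i+1})$. Consequently, as $h\to0$, the old readings of $h^{-i}g$ tend to zero, while its new readings tend to a nonzero vector.

On a fixed complement of the old kernel, the old readings stay injective and the new ones stay bounded. So the rank of the group increases for small $h$. Earlier spanning groups remain spanning. Repeating this step completes one group after another. ∎

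**Proof of Lemma 4.** A wire has a central part and two small ends.

*The central part.* Take a fan with $n$ intervals of lengths $1,h,h^2,\dots$. Consider the reproducing kernel of the space (5), evaluated at the two ends of the outer side. The kernel of polynomials of degree $j$ on $[0,1]$ takes the value $(-1)^j(j+1)$ at $(0,1)$. As in (6), our kernel value tends, as $h\to0$, to

$$\sum_{j=r+1}^k\psi_j(1)^2(-1)^j(j+1)\kappa_j^{\,n-1}.$$

For large $n$ the term $j=r+1$ dominates, and $\kappa_{r+1}<0$. Both signs therefore occur.

Place the outer side horizontally, with the apex above its midpoint. At the apex, attach a triangle lying above it, of small fixed width and height $H$. This triangle adds energy at least $cH$ times the squared norm of the jet at the apex. As $H\to\infty$, the kernel on the fan tends to that of (5). We thus obtain a family $F$ whose kernel $K_F(x',y')$, at the two ends of the outer side, has either prescribed sign.

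*The ends.* Consider positively oriented triangles $z_0ww'$ and $z_1ww''$, whose polynomials are tied only by their jets at $w$. Prescribe constant jets $a,b$ at $z_0,z_1$, and write the mixed term of the least energy as $2cab$. The coefficient $c$ is a rational function of the coordinates, and it is defined even when the triangles overlap.

Suppose that the two triangles coincide. For $(a,b)=(1,1)$, their separate minimizers match at $w$. For $(a,b)=(1,-1)$ they do not, since their values at $w$ are opposite and nonzero by (4). The two energies differ, so $c$ is not identically zero.

By a small perturbation and an affine normalization, we may therefore take $c\ne0$, $z_0=(0,0)$ and $z_1=(1,1)$, with triangles that meet only at $w$ and lie, apart from $z_0$ and $z_1$, in $(0,1)\times(0,\infty)$.

*Assembly.* Scale this pair by $\varepsilon$ to join $x$ to $x'=(\varepsilon,\varepsilon)$. Use its mirror image to join $y$ to $y'=(1-\varepsilon,\varepsilon)$. Place $F$ between $x'$ and $y'$. All terminal jets are attained because $k\ge2r+1$.

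Eliminate the ends, and let $u$ be the spline on $F$. Apart from terms in $\alpha$ alone or $\beta$ alone, the energy is

$$(1+O(\varepsilon^2))\|u\|^2+2c\varepsilon^2\big(\alpha(x)u(x')+\beta(y)u(y')\big)+O(\varepsilon^3)(|\alpha|+|\beta|)\|u\|.$$

Minimizing over $u$ gives the mixed term

$$-2c^2\varepsilon^4K_F(x',y')\alpha(x)\beta(y)+O(\varepsilon^5)|\alpha||\beta|.\qquad∎$$

**Proof of Proposition 1.** Let $XQ$ be the restriction of $Q(g,h)$ to pairs in which $g$ has zero traces on $[a,c]$ and $[b,c]$, and $h$ has zero trace on $[a,b]$. If $XQ=0$, then the minimizer with datum $g$ is the required $Eg$.

Put fans from Lemma 3 on $[a,b]$ and $[a,c]$ with apex $a$, and on $[b,c]$ with apex $b$. Make each fan flat, with its third corner near the midpoint of its side. The energy $Q_0$ of these fans is a sum of forms in single traces, so $XQ_0=0$. All traces of the data $g,h$ above have zero jets at the respective apexes.

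Use two groups on $[a,b]$. Connect the $i$th vertex of the group nearer to $a$ with every vertex of the $i$th group on $[a,c]$, counting both from $a$. Connect the other group to groups on $[b,c]$ in the same way, counting from $b$.

As the fans flatten, the connecting segments tend to distinct noncrossing chords of the triangle, transversal to its sides. For flat fans and small $t$, we therefore have a network.

The products $\ell_x(g)\ell_y(h)$ over connected pairs span all bilinear forms in $g,h$. Unmixed terms of a wire contribute nothing to $X$. By (3), the first-order contributions of the wires positively span when $\varepsilon$ is small.

The energy is analytic in $(t,\theta)$: it is obtained by minimizing the positive definite energy of the fans plus forms polynomial in the $t\theta_w$. The dimension is constant, because each wire changes affinely and attains all terminal jets. Lemma 2 applies. ∎

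### 6.3 The planar theorems

**Proof of Theorem 2, and of Theorem 1 for $d=2$.**

*Reading a corner.* On a triangle $axx'$, let $\ell_{x,x'}(\alpha)$ be the value at $x$ of the least-norm polynomial with jet $\alpha$ at $a$. Pulling back to the reference triangle shows that this is a polynomial in $(x,x')$.

At $x'=x$, the pulled-back jet depends only on $\rho$. So does its minimizer, by averaging over $s$. By (4), the value is then $\sum_{i\le r}c_i\alpha_i(x-a)$, where the $\alpha_i$ are the homogeneous parts of $\alpha$ and all $c_i\ne0$. Hence the functionals $\ell_{x,x'}$ span the dual of the jet space as $(x,x')$ ranges over any open set.

*The network.* For each side $[a,b]$ of the reference triangle, draw $\binom{r+2}2^2$ nested paths $a,x,y,b$ between this side and the centroid, meeting only at their ends. Put thin triangles $axx'$ and $byy'$ along the first and last segments of each path. Perturb them successively so that the products $\ell_{x,x'}\otimes\ell_{y,y'}$ form a basis. Then connect each $x$ to its $y$.

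The energy of this network depends only on the jets at the corners. Let $X$ record the mixed terms between different corners, using any fixed linear lifting of jets to data. Lemma 2 gives splits satisfying (2).

In completing the network, give each side an inactive triangle whose third vertex does not depend on $\xi$. After substituting the split from Lemma 1, refine the piece along that side by a screen, oriented by the order of the vertices. The screens are then independent of $\xi$.

*The decomposition.* Apply these splits to the triangles $T$ of $\Delta$, with parameters $\xi_T$ still to be chosen. Let $V_T$ consist of the splines in $T$ with zero datum. For an edge $e$, let $V_e$ consist of the splines that equal $Eg$ on the one or two screens along $e$ and vanish elsewhere.

The space $V_e$ is orthogonal to every spline with zero trace on $e$. Thus all $V_T$ and $V_e$ are mutually orthogonal. Their sum consists of the splines with zero jets at all vertices of $\Delta$.

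Let $u_\alpha$ be the spline of least norm with jet $\alpha$ at a vertex $a$ and zero jets at the other vertices of $\Delta$. To obtain it, start from a spline with these jets that is supported in the star of $a$ and has zero traces on the edges not containing $a$. Subtract its projections onto the $V_T$ and $V_e$. Only faces containing $a$ contribute, so $u_\alpha$ is supported in the star of $a$. Let $V_a$ be the space of these splines.

Write $g^\alpha$ for the traces of $u_\alpha$. On an edge $e$, the trace is determined by its end jets and by orthogonality to $V_e$. These conditions involve only the screens, so $g^\alpha$ is independent of all $\xi_T$. It remains to arrange that

$$Q_T(g^\alpha,g^\beta)=0\tag{7}$$

for jets $\alpha,\beta$ at different corners of each $T$.

*Tuning.* Let $R_T$ be the remainder in (2), transported to $T$. Take $\alpha$ of norm one in the reference coordinates of $T$. The angle bound gives traces $h$ with the same vertex jets as $g^\alpha$, vanishing on the edges not containing $a$, and of norm at most $C$ on every triangle at $a$. These triangles are bounded in number and have comparable areas.

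The network energies of $h$ and $g^\alpha$ agree. Since $u_\alpha$ is minimal,

$$0\le R_T(g^\alpha)\le\sum_{T'\ni a}R_{T'}(h)\le C\delta|T|.$$

By the Cauchy–Schwarz inequality, $|R_T(g^\alpha,g^\beta)|\le C\delta|T||\alpha||\beta|$. Equation (7) therefore has the form $\xi_T+F_T(\xi_T)=0$, with $F_T$ continuous and bounded by $C\delta$. Choose $\delta$ so that $C\delta\le\eta$. Brouwer's theorem solves the equation on each triangle, which proves Theorem 2.

If $r=0$, all screens along an edge impose the same condition on its trace, up to a positive area factor. So $g^\alpha$, in reference coordinates, is independent of the mesh and of $\delta$. One choice of $\delta$ and $\xi$ then serves all triangles of all meshes. ∎

### 6.4 Higher dimensions

**Proof of Theorem 1 for $d\ge3$.** For a face $\gamma$, let $P(\gamma)$ be the polynomials of degree at most $k$ on it. Let $P_0(\gamma)$ be those vanishing on its boundary, with $P_0=P$ for a vertex. We will choose projections $\pi_\gamma:P(\gamma)\to P_0(\gamma)$, one for each dimension, transported by order-preserving affine maps.

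Call a split *$j$-diagonal* if

$$Q(g)=\sum_{j\le\dim\gamma<d}A_\gamma(\pi_\gamma g)+Q'(g),\tag{8}$$

where the $A_\gamma$ are quadratic forms and $Q'$ depends only on the restriction of $g$ to the faces of dimension less than $j$. This restriction and the $\pi_\gamma g$ are independent coordinates for $g$.

Every split is $d$-diagonal. A $0$-diagonal split proves the theorem. Indeed, let $V_T$ be as before. For a proper face $\gamma$, let $V_\gamma$ consist of the splines that are minimizers in each cell and have $\pi_{\gamma'}u=0$ for all $\gamma'\ne\gamma$. Summing (8) over the cells gives (1).

Assume that a $(j+1)$-diagonal split is known. We construct a $j$-diagonal one.

*Step 1: private simplices.* Let $\gamma$ be a proper face of an inactive simplex $\sigma$. Insert an interior point and join it to the faces of $\sigma$. Repeat in a piece containing $\gamma$ and all inserted points. After $d-\dim\gamma$ steps, one piece has only the vertices of $\gamma$ and the new points as vertices. We call it *private* to $\gamma$. It meets $\partial\sigma$ only in $\gamma$, and it can be given any sufficiently small volume.

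We use a facet as $\gamma$ only if it lies in $\partial T$ or in an active simplex. Activating a private simplex then preserves two properties:

- Every face of dimension at most $d-2$ lies in an inactive simplex.
- The inactive simplices are connected through facets.

For the second, note that the complement of the private simplex in the interior of $\sigma$ is homeomorphic to $(\partial\sigma\setminus\gamma)\times(0,1)$. Also, each new facet of the private simplex lies in an inactive simplex.

We attach the same sequence of private simplices to every $j$-face $\gamma$ of $T$, and call it the *body* of $\gamma$. Corresponding simplices receive equal volumes. By making each volume small enough relative to the preceding ones, we make the minimizer on a body arbitrarily close to the result of extending with least norm, one simplex at a time. Steps 2 and 3 describe this limit.

*Step 2: reading a face.* Let $\beta$ be a face of a $d$-simplex with $i$ vertices, $1\le i<d$. The opposite face $\omega$ has dimension $q=d-i$. Let $y_1,\dots,y_i$ be the barycentric coordinates belonging to $\beta$, and put $\rho=1-\sum y_l$. In $L^2(\rho^qdy)$, define

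$$W_m=\rho^mP_{k-m}(y)\ominus\rho^{m+1}P_{k-m-1}(y),\qquad 0\le m\le k,$$

where $P_l$ denotes polynomials of degree at most $l$. As in (5), the polynomials on the simplex form the orthogonal sum $\bigoplus_mW_m\otimes P_m(\omega)$.

Let $c,c'$ be distinct vertices of $\omega$. Extend a polynomial $g=\sum g_m$, with $g_m\in W_m$, from the face $\beta\cup\{c\}$ with least norm. By (4), its restriction to $\beta\cup\{c'\}$ is

$$\sum_m\kappa_mg_m,\qquad \kappa_m=\prod_{l=1}^m\Big(-\frac l{l+q}\Big).\tag{9}$$

These numbers are distinct and nonzero.

Attach $k+1$ private simplices in succession, each along the face spanned by $\beta$ and a new vertex of the preceding one. They produce the polynomials $\sum_m\kappa_m^ng_m$, $1\le n\le k+1$. Their restrictions to $y_1=0$ determine the restrictions of all $g_m$, and these determine the $g_m$. Indeed, if $g_m=y_1\rho^mp$, then orthogonality to $\rho^{m+1}p$ gives $p=0$.

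Thus a polynomial on an $i$-face is determined by polynomials on finitely many new $(i-1)$-faces. Repeating this, we obtain interior vertices $x$ whose values $\ell_x(g)$ span $P(\gamma)^*$. For $j=0$, one private simplex suffices, by (4).

*Step 3: changing a sign.* For each such $x$, create an edge $[x,b]$ to a new vertex and activate a simplex private to $b$. The minimizer vanishes on this simplex. Next activate a much smaller simplex private to $[x,b]$.

Use Step 2 with $\beta=\{b\}$. Each $W_m$ is spanned by a unit vector $\psi_m$, and the condition $u(b)=0$ removes $m=0$. Let $K_m$ be the reproducing kernel of $P_m(\omega)$. After $n$ transfers around $b$, the new vertex reads a positive multiple of

$$\ell_x(g)\sum_{m=1}^k\psi_m(1)^2K_m(x,x)\kappa_m^n.$$

The sum is negative for large odd $n$. We may therefore assume that the readings of each body positively span $P(\gamma)^*$. This property persists for sufficiently small positive volume ratios.

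Finally, add one small private simplex, a *load*, at each reading vertex. All bodies have the same positive definite energy $B$ on $P(\gamma)$. Define $\pi_\gamma$ to be the $B$-orthogonal projection onto $P_0(\gamma)$.

*Step 4: connecting the bodies.* Join each pair $x,y$ of reading vertices in different bodies by an edge path whose intermediate vertices are new. To do so, take a shortest chain of inactive simplices from $x$ to $y$, and subdivide each shared facet at an interior point. Since $d\ge3$, no existing edge is subdivided. If necessary, add a detour through one more new point, so that the path has an even number of edges.

Activate a private simplex along each path edge. By (4), it contributes its volume times a fixed positive definite form in the two end values, with nonzero mixed coefficient. Give all simplices on path $w$ the volume $t\theta_w$. Eliminating the intermediate values leaves $t\theta_w$ times a form in $u(x),u(y)$. Its mixed coefficient is negative, because the path has even length.

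These volumes, and those of the loads, can be varied independently. For each, first reserve a private simplex that is not subdivided in later steps. At the end, insert one movable point in it and activate a piece containing the required edge or vertex.

Vary each load volume by $t(\theta'-\theta'')$. This supplies the first-order forms $\pm\ell_x^2$, up to positive factors. The cone generated by all first-order forms therefore contains every $-\ell_x\ell_y$. By Step 3, it contains every product of a functional on $P(\gamma)$ and a functional on $P(\gamma')$, for distinct $j$-faces $\gamma,\gamma'$.

*Step 5: tuning.* Restrict a form to the data with $\pi_\gamma g=0$ whenever $\dim\gamma>j$. The remaining coordinates form one block $\pi_\gamma g$ for each $j$-face, and one block for the restriction to all lower faces. Let $X$ record the mixed terms between these blocks.

The energy $Q_0$ of the bodies has $XQ_0=0$. Indeed, $B(g)=B(\pi_\gamma g)+B(g-\pi_\gamma g)$, and the second term depends only on $g|_{\partial\gamma}$. Every lower face lies in at least two $j$-faces, so each mixed term is one of the products obtained in Step 4. Lemma 2 applies.

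Before choosing its fixed point, refine every piece that contains a face of $T$ of dimension greater than $j$ by the known $(j+1)$-diagonal split. Use an order of the vertices that extends the order of the corners. All these pieces lie in inactive simplices, so (2) still holds.

For a face $\gamma$ of $T$ with $\dim\gamma>j$, the coordinate $\pi_\gamma g$ enters only the energies of the pieces containing $\gamma$. There it enters only through an unmixed term. Hence the whole split is $(j+1)$-diagonal for every $\xi$. At a parameter with $XQ_\xi=0$, it is $j$-diagonal. ∎

### 6.5 Efficiency

**Proof of Corollary 1.** On each cell $T$ containing $\gamma$, an element of $V_\gamma$ is obtained from its restriction to $\gamma$ by one of finitely many injective linear maps on the reference simplex. A normalized $f\in V_\gamma$ therefore satisfies

$$\|f\|_\infty\le C|\operatorname{star}\gamma|^{-1/2},\qquad \|f\|_1\le|\operatorname{star}\gamma|^{1/2}.$$

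The bounded overlap gives the stated inequality, and hence the $L^\infty$ bound. Duality and interpolation give the other bounds. Locality follows from (1). ∎

**Proof of Theorem 3(a).** Choose a grid of squares of side $L$ whose lines avoid all vertices. Call a face *cut* if it meets a grid line. Averaging over translations gives a grid with $O(N/L)$ cut triangles. Construct $\Delta^*$ by Theorem 2, and obtain $\Delta'$ by keeping the splits of the cut triangles only.

For a grid square $R$, let $U_R$ be the sum of the $V_\gamma$ with $\gamma\subset R$. Its elements vanish on the uncut triangles of all other squares. If $\gamma$ is cut, the elements of $V_\gamma$ vanish on all uncut triangles.

Now $S_k^r(\Delta')$ consists of the elements of (1) that are polynomials on each uncut triangle. Hence

$$S_k^r(\Delta')=\bigoplus_{\gamma\text{ cut}}V_\gamma\ \oplus\ \bigoplus_R\big(U_R\cap S_k^r(\Delta')\big).$$

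The summand for $R$ contains the space $S(R)$ of Section 3.1, which is orthogonal to all other summands. Its codimension there is $O(L)$, since it is the kernel of restriction to the $O(L)$ adjacent cut triangles.

Use the dyadic basis in each $S(R)$, and any orthonormal bases in the complements and in the cut $V_\gamma$. At most three of the spaces $U_R$ are nonzero on a given triangle, so the overlap is $O(L)$. ∎

For the lower bound, a *block* is a square array of quadrilaterals of the grid. Let $K_B$ be the reproducing kernel of the continuous splines on a block $B$ that vanish on $\partial B$.

**Lemma 5.** *On a generic perturbed grid, let $B'$ be a block of side $\ell$ in the interior of a block $B$. Let $Z$ be the set of vertices on $\partial B'$. Then the numbers $K_B(x,y)$, $x,y\in Z$, generate a field of transcendence degree at least $\ell^2$ over $\mathbb Q$.*

**Proof.** The areas $w_T$ of the triangles are algebraically independent. To see this, differentiate the two areas in each quadrilateral with respect to its upper right vertex. In lexicographic order, the full Jacobian is block triangular with invertible $2\times2$ diagonal blocks.

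The entries of $K_B$ at vertices are rational functions of the $w_T$, with rational coefficients. It suffices to find one regular choice of weights at which their Jacobian has rank at least $\ell^2$.

Eliminate the nodes inside the triangles; the resulting Gram matrix is still linear in the weights. Give weight $1$ to the triangles with vertices $(i,j),(i+1,j),(i+1,j+1)$, and weight $0$ to the others. Each interior edge belongs to exactly one triangle of weight $1$, so the matrix remains positive definite.

After the edge nodes are eliminated, each such triangle in $B'$ contributes $a\mathbf I+b\mathbf J$ on its vertices. Here $a>0$ and $a+3b>0$, and $b\ne0$ by (4). Write $m_T$ for this bilinear form. Then

$$\frac{\partial K_B(x,y)}{\partial w_T}=-m_T\big(K_B(\cdot,x),K_B(\cdot,y)\big).$$

The vectors $K_B(\cdot,x)$, $x\in Z$, solve the homogeneous vertex equations inside $B'$, and their combinations take arbitrary values on $Z$. They therefore span all solutions in $B'$. Among the complex solutions are $u(i,j)=z_1^{i-j}z_2^j$, for $(z_1,z_2)$ on the curve

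$$\Gamma:\quad 3a+b(1+z_1+z_2)(1+z_1^{-1}+z_2^{-1})=0.$$

A linear relation among the $\ell^2$ derivatives would thus give a nonzero Laurent polynomial $p$ such that, on $\Gamma\times\Gamma$,

$$p(z_1z_1',z_2z_2')\,\big[a(1+z_1z_1'+z_2z_2')+b(1+z_1+z_2)(1+z_1'+z_2')\big]=0.$$

Choose $z$ with $3a+b(2+z)(2+z^{-1})=0$. The inequalities for $a,b$ exclude $z=\pm1$. At the pair of points $(z,1)$ and $(1,z^{-1})$, the bracket equals $a(z+z^{-1}-2)\ne0$.

In logarithmic coordinates, the gradients of the equation of $\Gamma$ at these points are nonzero multiples of $(2,-1)$ and $(-1,2)$. So products of nearby points of $\Gamma$ fill an open subset of $\mathbb C^2$. This forces $p=0$, a contradiction. ∎

**Proof of Theorem 3(b).** The upper bound follows from part (a) and Section 3.1.

For the lower bound, let $(f_i)$ be an orthonormal basis on a refinement with at most $m$ new vertices. For each triangle $T$ of $\Delta$ that contains no new vertex, let $\mu(T)$ count the $f_i$ that do not vanish identically on $T$. Then $\sum_T\mu(T)\le Cn^2\tau$.

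Fix a small $\varepsilon>0$ depending on $k$. Put $L=\lfloor c\min\{n,n^2/m\}\rfloor$, with $c$ small relative to $\varepsilon$. If $L=0$, the claim follows from $\tau\ge1$. Otherwise, averaging gives a block of side $8L$ that contains at most $\varepsilon L$ new vertices and has $\sum\mu(T)\le CL^2\tau$.

Let $B_h$ be its concentric block of side $2h$. Consider the rings between $B_{h-1}$ and $B_h$, for $L<h\le4L$. Each new vertex meets at most two rings, so at least $2L$ rings contain no new vertex. Two of these, with indices $h<h'$, have $\sum\mu(T)\le CL\tau$.

Put $B=B_{h'}$. Let $Z$ be the vertices on $\partial B_h$, and let $Y$ be all Lagrange nodes on $\partial B$. At most $CL\tau$ of the numbers $f_i(x)$, $x\in Y\cup Z$, are nonzero. On this set, they determine the kernel $K'(x,y)=\sum_if_i(x)f_i(y)$ polynomially. They therefore determine rationally the matrix

$$K'(Z,Z)-K'(Z,Y)K'(Y,Y)^{-1}K'(Y,Z).\tag{10}$$

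The splines vanishing on $\partial B$ split orthogonally into their parts inside and outside $B$. So (10) is the kernel, on $Z$, of the refined spline space on $B$ with zero boundary values.

This space contains the unrefined one with codimension at most $k^2\varepsilon L$. Hence $K_B(Z,Z)$ is obtained from (10) by subtracting at most that many matrices $vv^\top$. Each vector $v$ has $|Z|\le32L$ entries. Counting parameters and applying Lemma 5 gives

$$4L^2\le CL\tau+32k^2\varepsilon L^2.$$

For small $\varepsilon$, it follows that $\tau\ge c_kL$. ∎
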